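# The Smallest False Detection Probability for Sequential Detection of Transient Signals in an Exponential Family

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

> We ask how small the steady-state false detection probability (FDP) of a monitoring chart can be when its power of detection (POD) is prescribed at one signal strength for each signal length. The data follow a one-parameter exponential family with a density. The signals are long, strengths and limits stay in a compact range away from zero, and the horizon of the FDP is at most a small exponential in the shortest length. We first show that every chart pays, up to a constant factor, the Bonferroni sum of the sizes of the fixed-sample tests that have the prescribed powers. When the prescription varies slowly over a growing range of lengths, we then find the smallest FDP among all charts up to a factor $1+o(1)$. It is asymptotically attained by weighted Shiryayev-Roberts (S-R) charts. As an application we obtain the exact asymptotic efficiency of the generalized moving average chart with adjusted signed likelihood ratio limits. The efficiency is less than one, and for moderate POD it tends to $e^{1/2-\gamma}\approx0.926$ as the signals become weak, where $\gamma$ is Euler's constant.

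**Key Words:** Exponential family; False detection probability; Generalized moving average chart; Lower bound; Power of detection; Wiener-Hopf factorization.

## 1. Introduction

A transient signal has to be caught before it disappears. We study this problem in the model of Wu (2022). The observations $X_i$, $i\in\mathbb Z$, are independent. They have a known Lebesgue density $f_0$ outside the signal and density $f_\theta(x)=f_0(x)\exp(\theta x-c(\theta))$ during it. We fix $\Theta=[\theta_-,\theta_+]\subset(0,\infty)$ and assume that $c$ is finite on an open interval containing $[0,\theta_+]$, with $c(0)=c'(0)=0$. Write $\psi(\theta)=\theta c'(\theta)-c(\theta)$.

A *chart* is any rule that decides on an alarm at time $t$ by applying one fixed measurable function to $(X_t,U_t),(X_{t-1},U_{t-1}),\dots$, where $\{U_i\}$ is a stationary sequence independent of the data. This includes the steady-state moving average (MA), EWMA, CUSUM and S-R charts. Let $\tau$ be the first alarm after time 0. Under $P_\theta$, let $X_i$ have density $f_0$ for $i\le0$ and $f_\theta$ for $i\ge1$. The two criteria are
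$$\mathrm{FDP}(N)=P_0(\tau\le N),\qquad \mathrm{POD}(\theta,L)=P_\theta(\tau\le L).$$

Wu (2022) and Wu and Siegmund (2022) approximate these quantities for several charts and compare the charts by simulation. The PODs are often close, which raises the question of whether any chart can do much better.

Optimal rules are known, under related criteria, for signals of length one (Pollak and Krieger (2013), Moustakides (2014)) and of geometric length (Tartakovsky et al. (2021)). For one known strength and one deadline, Tajer and Heydari (2026) characterize an optimal rule by dynamic programming. Sokolov et al. (2023) pose the problem for unknown length and compare three rules numerically. Siegmund and Yakir (2008) give a sharp bound for unknown strength, but it concerns the mean delay and does not determine the POD at a deadline. In retrospective testing, Dümbgen and Spokoiny (2001) and Chan and Walther (2013) find detection boundaries. As Walther and Perry (2022) explain, such boundaries are insensitive to even large constant factors in the error probability. We know of no earlier lower bound that determines the best FDP for signals of unknown length and strength.

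A *requirement* consists of a set $\mathcal L\subset\{w_0,\dots,w_1\}$ of lengths and numbers $\theta_L,\eta_L\in\Theta$ for $L\in\mathcal L$. With $S_L=X_1+\dots+X_L$, put
$$x_L=Lc'(\eta_L),\quad \beta_L=P_{\theta_L}(S_L>x_L),\quad \alpha_L=P_0(S_L>x_L),\quad \rho_L=\frac{\theta_L}{\eta_L},\quad A=\sum_{L\in\mathcal L}\alpha_L .$$
A chart *meets* the requirement if $\mathrm{POD}(\theta_L,L)\ge\beta_L$ for all $L\in\mathcal L$.

The number $\eta_L$ is just a label for the power $\beta_L$. A fixed power corresponds to $\rho_L=1+O(L^{-1/2})$, and a fixed $\rho_L>1$ to an exponentially small probability of a miss. By the Neyman-Pearson lemma, $\alpha_L$ is the size needed by an observer who knows where the signal would be. The generalized moving average (GMA) chart
$$\tau_{G}=\inf\{t>0:\ X_{t-w+1}+\dots+X_t>x_w\text{ for some }w\in\mathcal L\}$$
meets the requirement and has $\mathrm{FDP}(N)\le NA$.

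In Section 2 we show that, for large $w_0$ and under the horizon condition (2.2), no chart improves on $NA$ by more than a constant factor. In Section 3 we evaluate the GMA chart and a weighted S-R chart for slowly varying requirements. Our main result, in Section 4, is that for such requirements the smallest FDP is asymptotic to $N\sum_L\kappa(\eta_L,\rho_L)\alpha_L$, with $\kappa$ given in (4.2). Section 5 deduces how far the GMA chart can be improved.

## 2. A Lower Bound for the FDP of Any Chart

A *window* is an integer interval $J=(u,t]$ with $|J|\in\mathcal L$. Put
$$D_J=\eta_{|J|}\Big(\sum_{i\in J}X_i-x_{|J|}\Big),\qquad D_L=D_{(0,L]},\qquad \alpha_J=\alpha_{|J|},\qquad d(J,J')=|J\triangle J'| .$$
A change of measure gives $\mathrm{POD}(\theta,L)-P_\theta(S_L>x_L)=\alpha_Le^{\theta x_L-Lc(\theta)}\Delta_L(\theta)$, where
$$\Delta_L(\theta)=\alpha_L^{-1}E_0\big[e^{\theta D_L/\eta_L}\big(1\{\tau\le L\}-1\{D_L>0\}\big)\big].\tag{2.1}$$
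So the requirement says that $\Delta_L(\theta_L)\ge0$. Define the positive constants
$$\lambda=\frac{\theta_-}{4\theta_+},\qquad \delta=\min_{\eta\in\Theta,\ u\in\{\lambda,1-\lambda\}}\{uc(\eta)-c(u\eta)\},\qquad \epsilon_0=\min\Big\{\frac{\lambda\delta}4,\frac{\psi(\theta_-)}2\Big\}.$$
Note that $4\lambda\le\min(1,\rho_L)$. Throughout the paper, $w_0$ exceeds a constant depending on $f_0$ and $\Theta$, and
$$\max(N,w_1)\le e^{\epsilon_0w_0}.\tag{2.2}$$
This covers the regime $N,w_1=O(w_0)$ of Wu (2022). In this section $C$ denotes constants that depend only on $f_0$ and $\Theta$.

We use the theorem of Petrov (1965) for nonlattice sums. As $L\to\infty$, uniformly for $\eta$ in a compact neighbourhood of $\Theta$,
$$P_0(S_L>Lc'(\eta))\sim\frac{e^{-L\psi(\eta)}}{\eta\sqrt{2\pi Lc''(\eta)}} .\tag{2.3}$$

**Lemma 1.** *For all windows $J,J'$ and real $y,y'$,*
$$P_0(D_J>-y,\ D_{J'}>-y')\le C\alpha_J^{\lambda}\alpha_{J'}^{1-\lambda}e^{\lambda y+(1-\lambda)y'-\delta d(J,J')}.\tag{2.4}$$
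*In particular, $P_0(D_J>-y)\le C\alpha_Je^{y}$.*

*Proof.* Write $\eta=\eta_{|J|}$, $\eta'=\eta_{|J'|}$ and $T=\lambda D_J+(1-\lambda)D_{J'}$. Then $T=\sum u_iX_i-\text{const}$, with $u_i\in[\lambda\theta_-,\theta_+]$ for $i\in J\cup J'$. Convexity of $c$ on $J\cap J'$ and the definition of $\delta$ on $J\triangle J'$ give
$$\ln E_0e^T\le-\lambda|J|\psi(\eta)-(1-\lambda)|J'|\psi(\eta')-\delta d(J,J').$$
Let $X_i$ have density $f_{u_i}$ under $\tilde P$. By the Berry-Esseen theorem, $T$ falls in any unit interval with $\tilde P$-probability at most $C|J\cup J'|^{-1/2}$. Hence
$$P_0(T>z)=E_0e^T\cdot\tilde E[e^{-T};T>z]\le Ce^{-z}|J\cup J'|^{-1/2}E_0e^T .$$
Take $z=-\lambda y-(1-\lambda)y'$ and apply (2.3). ∎

Every family $\mathcal J$ of windows used below has at most $e^{2\epsilon_0w_0}$ members, by (2.2). Intersecting windows $(u,t]$ and $(u',t']$ are at distance $|u-u'|+|t-t'|$, and disjoint windows are at distance at least $2w_0$. Therefore
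$$\#\{J'\in\mathcal J:\ d(J,J')\le d\}\le(2d+1)^2+e^{\epsilon_0d}\le Ce^{\epsilon_0d}.\tag{2.5}$$

**Theorem 1.** *Assume (2.2) with $w_0$ large. Every chart that meets the requirement has*
$$\mathrm{FDP}(N)\ge C^{-1}N\sum_{L\in\mathcal L}\alpha_L .$$
*This remains true if the $\theta_L$ are allowed to be any parameter values with $\theta_L\ge\theta_-$.*

*Proof.* We first show that for every chart and every $y\ge0$,
$$\sum_LP_0(D_L>-y,\ \tau\le L)\le Ce^{\lambda y}\,\frac{\mathrm{FDP}(N)}N+\frac A2 .\tag{2.6}$$
Let $N'=\max(N,w_1)$, $\mathcal J=\{(u,u+L]:0\le u<N',\ L\in\mathcal L\}$ and $d=2(y+K)/\delta$. Call $J\in\mathcal J$ *high* if $D_J>-y$. Let $H$ be the number of high windows, and $H_2$ the number of ordered pairs of high windows at distance more than $d$.

If $H$ exceeds the bound in (2.5), every high window belongs to such a pair. Thus $H\le Ce^{\epsilon_0d}+H_2$. By (2.4), (2.5) and $\alpha_J^\lambda\alpha_{J'}^{1-\lambda}\le\alpha_J+\alpha_{J'}$,
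$$E_0H_2\le Ce^{y-\delta d/2}N'A=Ce^{-K}N'A .$$
Fix $K$ so that this is at most $N'A/2$. Then $e^{\epsilon_0d}\le Ce^{\lambda y}$. By stationarity, $N'$ times the left side of (2.6) is at most
$$E_0[H;\tau\le2N']\le Ce^{\lambda y}P_0(\tau\le 2N')+N'A/2 .$$
Since $P_0(\tau\le2N')\le3(N'/N)\mathrm{FDP}(N)$, we obtain (2.6).

In (2.1), the difference of indicators is nonnegative when $D_L\le0$ and nonpositive when $D_L>0$. So $\Delta_L(\theta_L)$ can only increase if the weight $e^{\rho_LD_L}$ is replaced by $\min(1,e^{4\lambda D_L})$. The requirement then gives
$$\alpha_L\le E_0[\min(1,e^{4\lambda D_L});\tau\le L]=\int_0^\infty4\lambda e^{-4\lambda y}P_0(D_L>-y,\ \tau\le L)\,dy .$$
Summing over $L$ and using (2.6), we get $A\le C\,\mathrm{FDP}(N)/N+A/2$. ∎

Theorem 1 needs no smoothness in $L$. It can therefore be applied to the powers that a given chart happens to have.

**Corollary 1.** *Assume (2.2) with $w_0$ large. Consider any chart for which $r=\mathrm{FDP}(N)/N$ satisfies $2w_1\psi(\theta_-)\le\ln(1/r)\le w_0\psi(\theta_+)$. There is a GMA chart with at most $C$ times its FDP and with at least its POD, simultaneously for all $L\in[w_0,w_1]$ and all $\theta\ge\theta_-$.*

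*Proof.* Let $\eta_L$ be the infimum of those $\eta\in\Theta$ for which $\mathrm{POD}(\theta,L)\ge P_\theta(S_L>Lc'(\eta))$ for some $\theta\ge\theta_-$. If there is no such $\eta$, put $\eta_L=\theta_+$.

The lengths of the first kind have $\sum\alpha_L\le Cr$, by Theorem 1 and continuity in $\eta$. The others have $\sum\alpha_L\le\sum_{L\ge w_0}e^{-L\psi(\theta_+)}\le Cr$. So the GMA chart with limits $x_L=Lc'(\eta_L)$ has FDP at most $CNr$.

Since $\alpha_L\le Ce^{-2w_1\psi(\theta_-)}$, (2.3) shows that $\eta_L>\theta_-$. Letting $\eta\uparrow\eta_L$ in the definition gives $\mathrm{POD}(\theta,L)\le P_\theta(S_L>x_L)\le P_\theta(\tau_G\le L)$ for all $\theta\ge\theta_-$. ∎

**Example 1.** (Mean change) Let $f_\theta$ be the $N(\theta,1)$ density. Require POD $1/2$ at strength $b/\sqrt L\in\Theta$ for every $L\in[w_0,w_1]$. Then $\alpha_L=1-\Phi(b)$. For one known length, the MA chart achieves this with FDP at most $N(1-\Phi(b))$. For all lengths together, every chart has FDP at least $C^{-1}N(w_1-w_0+1)(1-\Phi(b))$. Up to a constant, the full Bonferroni factor is necessary, although the sums over neighbouring windows have correlation tending to one.

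## 3. FDP and POD of the GMA and Weighted S-R Charts

### 3.1 Regular requirements

From now on we consider a sequence of problems, indexed by $n$, that satisfy (2.2). We call the requirement *regular* if $\mathcal L=\{w_0,\dots,w_1\}$, if $w_0$, $w_1-w_0$ and $N$ tend to infinity, and if, uniformly in $L$,
$$\theta_{L+1}-\theta_L\to0,\qquad (L+1)\psi(\eta_{L+1})-L\psi(\eta_L)\to0 .$$
A sequence $L=L_n$ is *interior* if $\min(L-w_0,w_1-L)\to\infty$. The pairs $\omega_L=(\eta_L,\rho_L)$ lie in the compact set $\Omega=\{(\eta,\theta/\eta):\eta,\theta\in\Theta\}$.

Regard $L\psi(\eta)$ as a function of $L$ and $x=Lc'(\eta)$. Its partial derivatives are $-c(\eta)$ and $\eta$. The mean value theorem and (2.3) then give, uniformly in $L$,
$$\eta_{L+1}-\eta_L\to0,\qquad\eta_L(x_{L+1}-x_L)-c(\eta_L)\to0,\qquad\alpha_{L+1}/\alpha_L\to1 .\tag{3.1}$$
Hence $\max_L\alpha_L/A\to0$. Also $NA\le CNe^{-w_0\psi(\theta_-)}\to0$.

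Under $P_\eta$, put $Y_i=\eta X_i-c(\eta)$ and define a two-sided random walk by $W_0=0$ and $W_i-W_{i-1}=-Y_i$ for $i\in\mathbb Z$.

**Lemma 2.** *Let the requirement be regular, let $\eta_L\to\eta$, and fix $m$ and $K$. On $\{D_L>-K\}$, the joint $P_0$-distribution of $D_L$, $(X_i)_{|i|\le m}$ and $(X_{L+i})_{|i|\le m}$, divided by $\alpha_L$, converges weakly to a product measure. In the limit, $D_L$ has the measure $e^{-y}dy$, the observations inside $(0,L]$ have density $f_\eta$, and those outside have density $f_0$.*

*Proof.* Condition on these observations, and let $v$ be the sum of the $j=2m+1$ that lie inside $(0,L]$. By (2.3) and the partial derivatives above,
$$\alpha_L^{-1}P_0(S_{L-j}>x_L+y/\eta_L-v)\to e^{-y}e^{\eta v-jc(\eta)} .$$
Likewise $\alpha_L^{-1}P_0(D_L>y)\to e^{-y}$, so the total masses converge. Apply Scheffé's lemma for each $y$. ∎

By (3.1), for fixed $i,j$ and locally uniformly in the variables of Lemma 2,
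$$D_{(i,L+j]}=D_L+W_i+W_j'+o(1).\tag{3.2}$$
Here $W'_0=0$ and $W_j'-W_{j-1}'=Y_{L+j}$. In the limit, $(W'_{-j})$ is an independent copy of $(W_j)$.

For $\omega=(\eta,\rho)$ define
$$\mathcal M=\max_{i\in\mathbb Z}e^{W_i},\qquad\mathcal M_+=\max_{i\ge0}e^{W_i},\qquad\mathcal S=\Big(\sum_{i\in\mathbb Z}e^{\rho W_i}\Big)^{1/\rho},\qquad a=P_\eta(\mathcal M=1).$$
We also use a power mean and an associated increasing function,
$$\langle V\rangle=(E_\eta V^{1-\rho})^{1/(1-\rho)},\qquad\ell_\rho(v)=\int_{-\ln v}^0e^{(\rho-1)y}dy=\frac{v^{1-\rho}-1}{1-\rho}.$$
At $\rho=1$ these mean $\exp(E_\eta\ln V)$ and $\ln v$. Then $E_\eta\ell_\rho(V)=\ell_\rho(\langle V\rangle)$, and $\langle\cdot\rangle$ is multiplicative over independent factors.

By the definition of $\delta$, the process $\exp((1-\lambda)W_i+\delta|i|)$ is a supermartingale on each side of 0. So there is a random variable $\xi$ with
$$W_i\le\xi-\delta|i|\ \text{ for all }i,\qquad P_\eta(\xi>x)\le2e^{-(1-\lambda)x}.\tag{3.3}$$
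Thus $1\le\mathcal M_+\le\mathcal M\le\mathcal S\le Ce^\xi$. Since $\rho\ge4\lambda$, the three power means are finite. Truncation to finitely many $i$ shows that they and $a$ are continuous on $\Omega$.

Multiplication by $e^{W_j}$ moves the change point from 0 to $j$. This shift identity, used in the same way by Dieker and Yakir (2014), gives
$$E_\eta[\mathcal M\mathcal S^{-\rho}]=\sum_jE_\eta\big[e^{W_j}\mathcal S^{-\rho};\ \arg\max W=j\big]=\sum_jE_\eta\big[e^{\rho W_{-j}}\mathcal S^{-\rho};\ \arg\max W=0\big]=a.\tag{3.4}$$
For $\rho=1$ this is the constant $E[M/S]$ of Siegmund and Yakir (2000).

### 3.2 The two charts

Let $g$ be a positive continuous function on $\Omega$. Constants may now depend on $g$. For a window $J$ of length $w$ put
$$Z_J=\big(g(\omega_w)e^{D_J}\big)^{\rho_w}=g(\omega_w)^{\rho_w}\exp\Big(\theta_w\Big(\sum_{i\in J}X_i-x_w\Big)\Big).$$
The *maximum chart* alarms at $t$ if $\max_wZ_{(t-w,t]}>1$. For $g=1$ it is the GMA chart. The *weighted S-R chart* alarms at $t$ if $\sum_wZ_{(t-w,t]}>1$. It is a window-restricted S-R chart whose reference value and weight depend on the window width.

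**Theorem 2.** *Let the requirement be regular. Put $V=\mathcal M$ for the maximum chart and $V=\mathcal S$ for the weighted S-R chart, and evaluate all constants at $\omega_L$. Then*
$$\mathrm{FDP}(N)\sim N\sum_Lg\,a\,E_{\eta_L}[V\mathcal S^{-\rho_L}]\,\alpha_L.\tag{3.5}$$
*If $L$ is interior and $\theta-\theta_L\to0$, then*
$$\Delta_L(\theta)=\ell_{\rho_L}\big(g\langle V\rangle\langle\mathcal M_+\rangle\big)+o(1).\tag{3.6}$$
*For any other sequence $L\in\mathcal L$, (3.6) holds with $\le$ in place of $=$.*

*Proof.* We follow the localization method of Siegmund and Yakir (2000). Its error is controlled by the following bound, valid for large $n$, all $m\ge0$ and all $y$:
$$P_0\Big(D_J>-y,\ \sum_{J'\in\mathcal J:\ d(J,J')\ge m}Z_{J'}>\epsilon\Big)\le C_\epsilon\alpha_Je^{\lambda y-\delta m/4}.\tag{3.7}$$
Indeed, by (2.5) and $\rho\ge4\lambda$, there is a constant $K_\epsilon$ such that the sum is at most $\epsilon$ unless $D_{J'}>-K_\epsilon-\delta d(J,J')/2$ for one of its terms. By (3.1), $\alpha_{J'}\le\alpha_Je^{o(1)d(J,J')}$. Summing (2.4) over $J'$ with the help of (2.5) gives (3.7).

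Let $\mathcal J$ consist of the windows ending in $(0,N]$, and put $Z_\bullet=\sum_{\mathcal J}Z_J$. Then
$$\mathrm{FDP}(N)=\sum_{J\in\mathcal J}E_0[Z_J/Z_\bullet;\ \tau\le N].$$
For both charts, $\tau\le N$ implies $Z_\bullet>1$. By (3.7) with $m=0$ and $\epsilon=1$, the event $\{D_J\le-K\}$ contributes at most $C\alpha_Je^{-3\lambda K}$ to the term of $J$. Together with Lemma 1, this shows that every term is $O(\alpha_J)$. It is therefore enough to consider sequences of windows with interior lengths, with end points whose distances from 0 and $N$ tend to infinity, and with $\omega_{|J|}\to\omega$.

On $\{D_J>-K\}$, outside the event in (3.7), deleting the windows at distance at least $m$ from $J$ changes $Z_\bullet$ and each value of the monitoring statistic by at most $\epsilon$. Lemma 2 and (3.2) apply to the remaining windows. The boundary of the limiting alarm event is null because $y$ has a density. Let $n\to\infty$, $m\to\infty$, $\epsilon\to0$ and $K\to\infty$, in this order. With primes denoting functionals of $W'$, the term of $J$ divided by $\alpha_J$ tends to
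$$E\int\frac{1\{ge^yV\mathcal M'>1\}}{\mathcal S^\rho\,\mathcal S'^\rho}e^{-y}dy=g\,E[V\mathcal S^{-\rho}]\,E[\mathcal M'\mathcal S'^{-\rho}].$$
By (3.4), this proves (3.5).

For (3.6), take the windows ending in $(0,L]$. In (2.1), the event $\{D_L>K\}$ contributes nothing for large $K$, because there is then an alarm at time $L$. The event $\{D_L\le-K\}$ contributes $O(e^{-2\lambda K})$ by (3.7). On $\{|D_L|\le K\}$, the same localization turns $\{\tau\le L\}$ into $\{ge^yV\mathcal M_+'>1\}$, where $\mathcal M_+'=\max_{j\le0}e^{W_j'}$. Hence $\Delta_L(\theta)\to E\ell_\rho(gV\mathcal M_+')$, which is (3.6). If $L$ is not interior, some windows in (3.2) may be absent, and this only makes the alarm event smaller. ∎

## 4. The Smallest FDP

A chart faces two difficulties. It does not know where the signal began, and it must stop without knowing where the signal will end. We begin with the second.

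### 4.1 An inequality for stopped random walks

Fix $\omega=(\eta,\rho)$. Let $F$ be the law of $Y_1$ under $P_\eta$, and write $(q*F)(y)=\int q(y-x)F(dx)$. In the application, $q(y)$ is the probability that the first alarm has occurred by time $L$, given $D_L=y$ and the data near time 0. Similarly $s(y)$ is the probability that it occurs exactly at $L$.

**Lemma 3.** *Let $q:\mathbb R\to[0,1]$ be measurable, with $s=q-q*F\ge0$ a.e. Assume $\int_{-\infty}^0q\,dy<\infty$ and $\int e^{(\rho-1)y}|q(y)-1\{y>0\}|\,dy<\infty$. Put $v=a^{-1}\int s(y)e^{-y}dy$. Then*
$$\int e^{(\rho-1)y}\big(q(y)-1\{y>0\}\big)dy\le\ell_\rho\big(v\langle\mathcal M_+\rangle\big).\tag{4.1}$$

*Proof.* Let $F_+$ and $F_-$ be the ascending and descending ladder height distributions of $F$. The first is proper. The second has mass $1-\zeta<1$. We use two facts from Feller (1971, Chapter XII). With $\delta_0$ the unit mass at 0, the Wiener-Hopf factorization is
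$$\delta_0-F=(\delta_0-F_+)*(\delta_0-F_-).$$
Also, the minimum of the walk, which is $-\ln\mathcal M_+$, has law $\zeta\sum_{j\ge0}F_-^{*j}$.

By a change of measure, $\int e^{-x}F_\pm(dx)$ is the $P_0$-probability that the corresponding ladder time is finite. Hence $\int e^{-x}F_-(dx)\le1$. The two sides of $W$ are independent, so also
$$a=\zeta\Big(1-\int e^{-x}F_+(dx)\Big).$$

Put $p=(q-q*F_-)/\zeta$. Then $p$ is bounded, and
$$q(y)=E_\eta\,p(y+\ln\mathcal M_+),\qquad s=\zeta(p-p*F_+).$$
Since $\int e^{-x}F_-(dx)\le1$, both integrability assumptions on $q$ carry over to $p$. In particular $p*F_+^{*j}\to0$ in $L^1(-\infty,y]$ for every $y$. Iterating the second identity gives $p=\zeta^{-1}\sum_{j\ge0}s*F_+^{*j}$. Therefore
$$p\ge0,\qquad\int p(y)e^{-y}dy=v .$$
If $v=0$, then $q=0$ and (4.1) is an equality. If $v=\infty$, then (4.1) follows from $q\le1$.

Otherwise put $z=-\ln v$, $p^*(y)=1\{y>z\}$ and $h(y)=e^{-y}(e^{\rho y}-e^{\rho z})^+$. For $x\le0$ we have $h(y+x)\le e^{-x}h(y)$. So
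$$\int h(1-p)\,dy=\zeta^{-1}\int(1-q(y))\Big[h(y)-\int h(y+x)F_-(dx)\Big]dy\ge0 .$$
Since $\int(p-p^*)e^{-y}dy=0$ and $p\ge0$ on $y\le z$,
$$\int e^{(\rho-1)y}(p-p^*)\,dy=\int e^{-y}(e^{\rho y}-e^{\rho z})(p-p^*)\,dy\le-\int h(1-p)\,dy\le0 .$$

Let $q^*(y)=E_\eta\,p^*(y+\ln\mathcal M_+)$. Multiplying the last inequality by $E_\eta\mathcal M_+^{1-\rho}$ and using Fubini's theorem gives $\int e^{(\rho-1)y}(q-q^*)\,dy\le0$. For $q^*$, the left side of (4.1) equals $E_\eta\ell_\rho(v\mathcal M_+)=\ell_\rho(v\langle\mathcal M_+\rangle)$. ∎

**Remark.** The lemma says that, among rules with the same false alarm cost $v$, first passage over a constant level is most powerful for every $\rho$ at once. For $\rho=1$ it is close to the one-sided testing problem of Lorden (1977). The use of fluctuation theory to prove that threshold rules are optimal goes back to Darling et al. (1972).

### 4.2 The main result

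Define
$$\kappa(\eta,\rho)=\frac{a}{\langle\mathcal S\rangle^{\rho}\,\langle\mathcal M_+\rangle}.\tag{4.2}$$

**Theorem 3.** *For a regular requirement, the infimum of $\mathrm{FDP}(N)$ over all charts that meet it is*
$$(1+o(1))\,N\sum_{L=w_0}^{w_1}\kappa(\eta_L,\rho_L)\,\alpha_L .$$
*For every $\epsilon>0$, it is attained within a factor $1+\epsilon+o(1)$ by the weighted S-R chart with $g=(1+\epsilon)/(\langle\mathcal S\rangle\langle\mathcal M_+\rangle)$, supplemented by MA alarms for lengths near $w_0$ and $w_1$.*

*Proof.* We prove slightly more, for use in Section 5. Let $k\ge1$ be continuous on $\Omega$, and put $B=N\sum_Lk(\omega_L)\kappa(\omega_L)\alpha_L$.

**(I)** For every $\epsilon>0$ there is a chart with $\mathrm{FDP}(N)\sim(1+\epsilon)B$ such that $\Delta_L(\theta)\ge\ell_{\rho_L}((1+\epsilon)k(\omega_L))-o(1)$ whenever $L\in\mathcal L$ and $\theta-\theta_L\to0$.

**(II)** Suppose a chart has $\Delta_L(\theta_L)\ge0$ for all $L$, and $\Delta_L(\theta_L)\ge\ell_{\rho_L}(k(\omega_L))-o(1)$ along interior sequences. Then $\mathrm{FDP}(N)\ge(1-o(1))B$.

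Since $\ell_\rho(1)=0$, the theorem is the case $k=1$.

For (I), take the weighted S-R chart with $g=(1+\epsilon)k/(\langle\mathcal S\rangle\langle\mathcal M_+\rangle)$. Theorem 2 gives the stated FDP, and the bound on $\Delta_L$ for interior $L$. Choose $m_n\to\infty$ with $m_n\max_L\alpha_L/A\to0$, and put $K_0=\ln((1+\epsilon)\max k)$. Add an alarm at the end of $J$ whenever $D_J>-K_0$ and $|J|$ is within $m_n$ of $w_0$ or $w_1$. This adds $o(NA)$ to the FDP by Lemma 1. For these lengths it gives $\Delta_L(\theta)\ge\ell_{\rho_L}(e^{K_0})-o(1)$ by Lemma 2.

For (II), we may pass to subsequences. So assume that $\mathrm{FDP}(N)/(NA)$ has a finite limit, and that the measures with mass $\alpha_L/A$ at $\omega_L$ converge weakly to a probability measure $\mu$. We must show that this limit is at least $\int k\kappa\,d\mu$.

*Step 1: A limit of the chart.* Write $X=(X_i)_{i\in\mathbb Z}$. Define a measure on $\Omega\times\mathbb R^{\mathbb Z}\times\mathbb R$ by
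$$\Lambda_n(h)=A^{-1}\sum_LE_0\big[e^{D_L}h(\omega_L,X,D_L)\big].$$
Define $Q_n$ and $R_n$ in the same way, with the additional factors $1\{\tau\le L\}$ and $1\{\tau=L\}$ respectively.

By Lemma 2, $\Lambda_n$ converges weakly on each strip $|y|\le K$ to $\Lambda=\mu(d\omega)P_\eta(dX)\,dy$. Since $R_n\le Q_n\le\Lambda_n$, the other two sequences are tight on strips. Along a subsequence they converge on every strip to measures dominated by $\Lambda$. Let $q$ and $s$ be the densities of the limits of $Q_n$ and $R_n$. Then $0\le s\le q\le1$.

*Step 2: The chart cannot use the future.* We claim that
$$s=q-q*F\qquad\Lambda\text{-a.e.},\tag{4.3}$$
where the convolution is in $y$. Let $h$ be a continuous, compactly supported function of $\omega$, $y$ and finitely many $X_i$. Then
$$Q_n(h)-R_n(h)=A^{-1}\sum_LE_0\big[e^{D_L}h(\omega_L,X,D_L);\ \tau\le L-1\big].$$
By Lemma 2, restricting each expectation to $|X_L|\le K$ causes an error whose upper limit is $O(\sup_\eta P_\eta(|X_1|>K))$. On the restricted event, (3.1) gives $\omega_L-\omega_{L-1}\to0$ and
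$$D_L=D_{L-1}+\eta_{L-1}X_L-c(\eta_{L-1})+o(1),$$
uniformly for bounded $D_{L-1}$.

The variable $X_L$ is independent of the event $\{\tau\le L-1\}$, of $D_{L-1}$ and of the coordinates used by $h$, taken jointly. Integrate it out and shift the index $L$ by one. The two end terms are negligible, so the restricted sum is $Q_n(h_K)+o(1)$, where
$$h_K(\omega,X,y)=\int_{|x|\le K}h(\omega,X,y+\eta x-c(\eta))f_\eta(x)\,dx .$$
Letting $n\to\infty$ and then $K\to\infty$ gives $\int(q-s)h\,d\Lambda=\int(q*F)h\,d\Lambda$. This proves (4.3).

*Step 3: The POD constraint.* By (2.6), for all $K\ge0$,
$$A^{-1}\sum_LE_0\big[e^{4\lambda D_L};\ D_L\le-K,\ \tau\le L\big]=O(e^{-3\lambda K})\tag{4.4}$$
uniformly in $n$. Taking $K=0$ shows that $e^{(4\lambda-1)y}q$ is $\Lambda$-integrable on $y<0$. Hence so are $q$ and $e^{(\rho-1)y}q$.

Let $\chi\ge0$ be continuous on $\Omega$. Multiply the assumed bounds on $\Delta_L(\theta_L)$ by $\chi(\omega_L)\alpha_L/A$ and sum over $L$. In (2.1), the part $D_L>K$ is nonpositive and the part $D_L\le-K$ is controlled by (4.4). In the limit,
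$$\int_{|y|\le K}\chi\,e^{(\rho-1)y}(q-1\{y>0\})\,d\Lambda\ge\int\chi\,\ell_\rho(k)\,d\mu-O(e^{-3\lambda K}).$$
With $\chi=1$, this shows that $e^{(\rho-1)y}(1-q)$ is integrable on $y>0$. Now let $K\to\infty$. Since $\chi$ is arbitrary, for $\mu$-almost every $\omega$,
$$E_\eta\int e^{(\rho-1)y}(q-1\{y>0\})\,dy\ge\ell_\rho(k).$$

The assumptions of Lemma 3 now hold for almost every $(\omega,X)$. Put $V(\omega,X)=a^{-1}\int s\,e^{-y}dy$. The lemma gives $E_\eta\ell_\rho(V\langle\mathcal M_+\rangle)\ge\ell_\rho(k)$, that is,
$$\langle V\rangle\langle\mathcal M_+\rangle\ge k\qquad\mu\text{-a.e.}\tag{4.5}$$

*Step 4: The FDP.* We share each false alarm among the possible starting points of the signal. Define $Z_J$ with $g=1$. For $J=(u,t]$ put $\pi_J=Z_J/\sum_wZ_{(t-w,t]}$. Then
$$\mathrm{FDP}(N)=\sum_{t=1}^N\ \sum_{J=(u,t]}E_0[\pi_J;\ \tau=t].$$
If the first alarm after $u$ is at $t\ge1$, then either $\tau=t$ or $\tau\le u$. The event $\{\tau\le u\}$ is independent of $D_J$, so
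$$P_0(\tau\le u,\ |D_J|\le K)\le Ce^K\alpha_J\,\mathrm{FDP}(N).$$
By stationarity it follows that
$$(1+Ce^KNA)\,\mathrm{FDP}(N)\ge N\sum_LE_0[\pi_{(0,L]};\ \tau=L,\ |D_L|\le K].$$
Recall that $NA\to0$. By (3.7) and (3.2), on $\{|D_L|\le K\}$ and outside an event of probability at most $C_\epsilon\alpha_Le^{\lambda K-\delta m/4}$,
$$\pi_{(0,L]}\ge\Big(\sum_{|i|<m}e^{\rho_LW_i}+\epsilon e^{-\rho_LD_L}\Big)^{-1}-o(1).$$
Here $W$ is formed with $\eta_L$, and the $o(1)$ is locally uniform in the finitely many $X_i$ involved. Use the convergence of $R_n$, and then let $m\to\infty$, $\epsilon\to0$ and $K\to\infty$. We obtain
$$\lim\frac{\mathrm{FDP}(N)}{NA}\ge\int\mathcal S^{-\rho}s\,e^{-y}\,d\Lambda=\int a\,E_\eta[V\mathcal S^{-\rho}]\,d\mu.\tag{4.6}$$

*Step 5: Conclusion.* Let $\hat E$ be the expectation under the measure with density $\mathcal S^{1-\rho}/E_\eta\mathcal S^{1-\rho}$ with respect to $P_\eta$. Under it, the power mean of order $1-\rho$ of $V/\mathcal S$ is $\langle V\rangle/\langle\mathcal S\rangle$. Since $1-\rho<1$, this is at most the arithmetic mean. Hence
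$$E_\eta[V\mathcal S^{-\rho}]=\langle\mathcal S\rangle^{1-\rho}\hat E[V/\mathcal S]\ge\langle V\rangle/\langle\mathcal S\rangle^{\rho}.\tag{4.7}$$
By (4.5) and (4.7), the right side of (4.6) is at least $\int k\kappa\,d\mu$. ∎

## 5. Efficiency of the GMA Chart

Define
$$\mathrm{eff}(\eta,\rho)=\frac{\langle\mathcal M\rangle}{a\,\langle\mathcal S\rangle^\rho},\qquad\text{so that}\qquad\mathrm{eff}(\eta,1)=\frac{\exp E_\eta\ln(\mathcal M/\mathcal S)}{E_\eta[\mathcal M/\mathcal S]}.$$
At $\rho=1$ this is the ratio of the geometric to the arithmetic mean of $\mathcal M/\mathcal S$.

**Theorem 4.** *Let the requirement be regular.*

*(a) The GMA chart has $\mathrm{FDP}(N)\sim N\sum_La(\eta_L)^2\alpha_L$. Among all charts with at least its POD at $(\theta_L,L)$ for every $L\in\mathcal L$, the infimum of $\mathrm{FDP}(N)$ is asymptotic to*
$$N\sum_L\mathrm{eff}(\eta_L,\rho_L)\,a(\eta_L)^2\alpha_L,\tag{5.1}$$
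*and $\mathrm{eff}<1$ on $\Omega$.*

*(b) Let $\theta_L=\eta_L$ and $0<\epsilon<1/2$. There is a chart whose FDP is $1+\epsilon+o(1)$ times (5.1) and which, for large $n$, has larger POD than the GMA chart at every $L\in\mathcal L$ and every $\theta$ for which the POD of the GMA chart lies in $[\epsilon,1-\epsilon]$.*

*(c) For fixed $\rho>0$, as $\eta\downarrow0$,*
$$\frac{\kappa(\eta,\rho)}{\psi(\eta)^2}\to\big(\rho^3\,\Gamma(1+1/\rho)^\rho\big)^{-1/(\rho-1)},\qquad\mathrm{eff}(\eta,\rho)\to\Big(\frac{\rho+1}{2\rho\,\Gamma(1+1/\rho)^\rho}\Big)^{1/(\rho-1)}.$$
*At $\rho=1$ the limits are $e^{-2-\gamma}$ and $e^{1/2-\gamma}$.*

*Proof.* (a) The FDP of the GMA chart follows from (3.4) and (3.5). Put $k=\langle\mathcal M\rangle\langle\mathcal M_+\rangle$, so that $k\kappa=a^2\,\mathrm{eff}$. By (3.6), a chart with at least the POD of the GMA chart satisfies the assumptions of (II). By (3.6) and the last sentence of Theorem 2, the chart in (I) eventually has a larger $\Delta_L(\theta_L)$ than the GMA chart for all $L$. This proves (5.1).

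Inequality (4.7) with $V=\mathcal M$, together with (3.4), gives $\mathrm{eff}\le1$. Equality would make $\mathcal M/\mathcal S$ constant. But $\mathcal M=1$ with positive probability, and $\mathcal S$ has no atoms, since it is strictly monotone in $X_1$ given the other observations.

(b) The comparison just made holds whenever $\theta-\eta_L\to0$. It remains to check this for the strengths in question. At $\theta=\eta_L\pm L^{-1/4}$, the GMA chart has bounded $\Delta_L(\theta)$. Since $\theta x_L-Lc(\theta)\le L\psi(\eta_L)$, (2.1) and (2.3) show that its POD is $P_\theta(S_L>x_L)+O(L^{-1/2})$. By Chebyshev's inequality this tends to 1 for the plus sign and to 0 for the minus sign. The POD of the GMA chart increases with $\theta$, so the strengths in question lie between these two values.

(c) Here $\psi(\eta)\sim c(\eta)\sim\eta^2c''(0)/2$. By the invariance principle, $W_{\lfloor t/\psi\rfloor}$ converges to $\sqrt2B_t-|t|$, where $B_t$ is a two-sided Brownian motion. The proof of (3.3) applies with any fixed $0<\lambda<\min(\rho,1)$ and with $\delta\sim\lambda(1-\lambda)\psi$. Hence $\mathcal M_+$, $\mathcal M$ and $\psi\mathcal S^\rho$ converge in law to the corresponding Brownian functionals, and $\psi\mathcal S^\rho\le Ce^{\rho\xi}$.

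By Jensen's inequality, also $\psi\mathcal S^\rho\ge e^{\rho\bar W}$, where $\bar W$ is the average of $W_i$ over $0\le i<\lceil1/\psi\rceil$. For each $u>0$,
$$E_\eta e^{-u\bar W}\le\exp\{[c((1+u)\eta)-(1+u)c(\eta)]/\psi\},$$
which stays bounded. These bounds give uniform integrability, so the power means converge.

The suprema of the limit process on the two half-lines are independent standard exponential variables. Thus
$$\langle\mathcal M_+\rangle\to\rho^{1/(\rho-1)},\qquad\langle\mathcal M\rangle\to(\rho(\rho+1)/2)^{1/(\rho-1)} .$$

By Dufresne (1990), $\int_0^\infty e^{\rho(\sqrt2B_t-t)}dt$ has the law of $1/(\rho^2G)$, where $G$ is a gamma variable with shape $\nu=1/\rho$. For two independent copies, $G_1+G_2$ is independent of the beta variable $G_1/(G_1+G_2)$. This gives $E(G_1^{-1}+G_2^{-1})^{\nu-1}=\Gamma(\nu+1)/\Gamma(\nu)^2$, and therefore
$$\psi\langle\mathcal S\rangle^\rho\to\big(\rho^2\,\Gamma(1+1/\rho)^\rho\big)^{1/(\rho-1)} .$$
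The values at $\rho=1$ follow by continuity.

It remains to show that $a/\psi\to1$. Taking means in the Wiener-Hopf factorization gives $\psi=\zeta\int xF_+(dx)\ge a$. In the other direction, $\mathrm{eff}\le1$ gives, for every $\rho$,
$$\liminf\frac a\psi\ge\Big(\frac{\rho+1}{2\rho\,\Gamma(1+1/\rho)^\rho}\Big)^{1/(\rho-1)} .$$
The right side tends to 1 as $\rho\to\infty$. ∎

Table 1. Limits in Theorem 4(c). They are the same for every $f_0$.

| $\rho$ | Required POD | $\kappa/\psi^2$ | Efficiency of GMA |
|---|---|---|---|
| $1/2$ | exponentially near 0 | $1/32$ | $8/9\approx0.889$ |
| $1$ | moderate | $e^{-2-\gamma}$ | $e^{1/2-\gamma}\approx0.926$ |
| $2$ | exponentially near 1 | $1/(2\pi)$ | $3/\pi\approx0.955$ |

**Remark.** The number $\gamma-1/2$ is also the gap between the normalized stationary mean delays of the CUSUM and S-R procedures for a Brownian motion with known drift (Shiryayev (1963)). That comparison averages over the whole delay distribution. The lower bound here uses only one value of the POD for each length.

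**Example 1.** (Cont'd) For normal data, the GMA chart of Wu (2022, Section 3.1) has $x_w=b\sqrt w$. Thus $w\psi(\eta_w)=b^2/2$ is constant, as regularity asks. With $\theta_w=\eta_w=b/\sqrt w\in\Theta$, the smallest FDP at the same POD is asymptotic to
$$N(1-\Phi(b))\sum_{w=w_0}^{w_1}\mathrm{eff}(b/\sqrt w,1)\,a(b/\sqrt w)^2 .$$
Without the factor $\mathrm{eff}$, this is the known formula for the GMA chart itself (Siegmund and Venkatraman (1995), Wu and Siegmund (2022, Theorem 3)). In the limit of weak signals, the FDP can be reduced by the fraction $1-e^{1/2-\gamma}$, about 7.4%, and by no more.

**Example 2.** (Adjusted signed likelihood ratio) In a general family, let $x_w=wc'(\eta_w)$ be the window sum at which the statistic $R^*=R+R^{-1}\ln(U/R)$ used by Wu (2022) equals $b$. Suppose that $\eta_w\in\Theta$. At this point $R^2=2w\psi(\eta_w)$, and $U/R=\eta_w(c''(\eta_w)/(2\psi(\eta_w)))^{1/2}$ is a smooth function of $\eta_w$ alone. Squaring $R^*=b$ gives
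$$w\psi(\eta_w)=b^2/2-\ln(U/R)+O(1/w).$$
This shows first that $\eta_{w+1}-\eta_w=O(1/w)$, and then that the increments of $w\psi(\eta_w)$ tend to 0. So Theorem 4 applies when $R^*$ is monitored over a growing range of window widths. In particular, it covers a decrease in an exponential rate and an increase in a normal variance.

Finally, we note what is not covered. For a single length, or for requirements that are not regular, Theorem 1 determines the smallest FDP only up to a constant factor. This generally includes the unadjusted limits $b\sqrt w$ in non-normal families. The constants in Table 1 are iterated limits, with the windows growing first and the signals weakening afterwards. Models with nuisance parameters are not treated.
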